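\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A maximum principle for the transcritical canard\\ in a planar model of neuronal excitability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the connection theorem for the mirrored FitzHugh-Nagumo model of Franci, Drion and Sepulchre. Suppose that the recovery variable decreases at the self-intersection of the voltage nullcline, and that the slow manifolds are chosen smoothly in the parameters. For a small timescale ratio $\epsilon$, exactly one nearby value of the applied current joins the attracting manifold to the repelling one in a single passage. The connection breaks transversally, and this current is smooth in $\epsilon$ up to $\epsilon=0$. The proof uses comparison of scalar differential equations and the second derivative test. It needs no blow-up, center manifold, or asymptotic series.
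\end{abstract}

\section{Introduction}

Whether a neuron returns to rest after a spike or fires again can be decided in a very small region of its phase portrait. In the model of Franci, Drion and Sepulchre \cite{FDS}, that region surrounds a self-intersection of the voltage nullcline. Their Theorem 1 says that an attracting and a repelling slow manifold connect there for exactly one applied current, that they split at a nonzero rate as the current varies, and that the connecting current is a smooth function of $\sqrt\epsilon$. It underlies their description of Type IV excitability.

The theorem is deduced in \cite{FDS} from the work of Krupa and Szmolyan \cite{KS}. That proof blows up the singular point, continues the slow manifolds as center manifolds in an entry chart and an exit chart, and perturbs a special Riccati solution in a third chart (see \cite[Section 2]{EK} for an outline). Blow-up also gives existence and smoothness results for more general turning points \cite{DD,DM08}, and a study of canard cycles through transcritical intersections \cite{DM15}. Another line of work constructs canards analytically, in the complex domain \cite{BFSW} or by a contracting integral operator on the real line \cite{F07}, and then expands them asymptotically \cite{F08}. An expansion does not by itself bound derivatives with respect to $\epsilon$, and these bounds are the delicate part of the theorem.

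We prove the whole statement directly, for the parameter region of \cite{FDS} and any smooth choice of slow manifolds. In suitable coordinates the current is an additive constant in a scalar equation. Existence, uniqueness and transversality then follow from monotonicity. One differentiation removes the constant and leaves a second order equation, whose further derivatives obey a maximum principle uniformly in $\epsilon$. This gives smoothness.

Several ingredients are classical. Finding canards by continuity in a parameter goes back to Beno\^it, Callot, Diener and Diener \cite{BCDD}, and monotonicity in the parameter is used in the Riccati chart of \cite{KS}. Bounding derivatives by repeated differentiation and the maximum principle is a technique from linear turning point problems; see Abrahamsson \cite{A} and Berger, Han and Kellogg \cite{BHK}. Our contribution is to bring the canard problem within reach of that technique, by a slope estimate and a sign argument for the derivatives of the unknown current.

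Section \ref{sec:model} reduces the model to a scalar equation and states the theorem. Sections \ref{sec:shoot} and \ref{sec:max} prove it. Section \ref{sec:slow}, which that proof does not use, constructs smooth slow manifolds. Section \ref{sec:disc} compares the argument with earlier ones.

\section{The mirrored FitzHugh-Nagumo model near its transcritical singularity}
\label{sec:model}

The model is
\begin{equation}\label{eq:model}
\dot V=V-\frac{V^3}{3}-n^2+I_{app},\qquad \dot n=-\epsilon\,g(V,n),
\end{equation}
with $g(V,n):=n-n_0-n_\infty(V-V_0)$ and $n_\infty(V):=2/(1+e^{-5V})$. For $I_{app}=I^\star:=2/3$, the $V$-nullcline crosses itself at $(-1,0)$. We assume throughout that
\begin{equation}\label{eq:g0}
g_0:=g(-1,0)=-n_0-n_\infty(-1-V_0)>0 .
\end{equation}
This says that $(V_0,n_0)$ lies below the transcritical curve in the parameter chart of \cite{FDS}. It holds in Region IV, for which the theorem is stated there. Smooth means $C^\infty$, and a prime denotes $\partial/\partial x$.

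\begin{lemma}\label{lem:form}
Near $(-1,0)$, the change of variables
\[
x=-n,\qquad y=\frac1{g_0}\int_{-1}^V g(W,n)\,dW,\qquad \mu=\frac{I_{app}-I^\star}{g_0}
\]
turns the orbits of \eqref{eq:model} with $\epsilon>0$ into graphs, traversed from left to right, of solutions of
\begin{equation}\label{eq:main}
\epsilon y'=f(x,y,\epsilon)+\mu .
\end{equation}
Here $f$ is smooth, does not depend on $\mu$, and $g_0f(x,y,0)=y^2-x^2+\mathcal O(|x|^3+|y|^3)$.
\end{lemma}

\begin{proof}
Since $\partial y/\partial V=g/g_0>0$, the pair $(x,y)$ is a local coordinate system, and $v:=V+1=y+\mathcal O(x^2+y^2)$. We have $\dot x=\epsilon g>0$ and $g_0\dot y=g\dot V+v\dot n=g(\dot V-\epsilon v)$. Dividing gives \eqref{eq:main} with $g_0f=v^2-v^3/3-x^2-\epsilon v$.
\end{proof}

\subsection*{Slow manifolds and their connection}

The branch $x=v\sqrt{1-v/3}$ of $\{f(x,y,0)=0\}$ is a smooth graph
\[
y=\gamma(x)=x+\mathcal O(x^2).
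\]
Its part $x<0$, where $f_y<0$, is the attracting branch $S_a^+$ of \cite{FDS}. Its part $x>0$, where $f_y>0$, is the repelling branch $S_r^-$. For small $\ell>0$, let
\[
B:=\{|x|\le \ell,\ |y|\le 2\ell\},
\]
and let $\Delta$ be a segment of the line $n=\rho:=-\ell$ that contains the point $(x,y)=(\ell,\gamma(\ell))$ in its interior.

The slow manifolds $S_a^\epsilon$ and $S_r^\epsilon$ are locally invariant perturbations of these two branches \cite{Fen}. They are not unique, and we allow any choice that is smooth in the parameters. Thus \emph{smooth slow manifolds} are solutions
\[
y=\phi_a(x,\mu,\epsilon)\quad(x\text{ near }-\ell),\qquad
y=\phi_r(x,\mu,\epsilon)\quad(x\text{ near }\ell)
\]
of \eqref{eq:main} that are smooth in $(x,\mu,\epsilon)$ for small $|\mu|$ and small $\epsilon\ge0$, and equal $\gamma$ when $\mu=\epsilon=0$.

We continue $S_a^\epsilon$ forward until it leaves $B$. As in \cite{KS}, only this passage is considered, and not later returns after a spike. Let $q_{a,\epsilon}$ and $q_{r,\epsilon}$ be the $V$-coordinates of $\Delta\cap S_a^\epsilon$ and $\Delta\cap S_r^\epsilon$, when these points exist.

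\begin{theorem}[{\cite[Theorem 1]{FDS}, after \cite{KS}}]\label{thm}
Assume \eqref{eq:g0}, let $\ell>0$ be small enough, and fix any smooth slow manifolds. There are $\epsilon_0>0$, a neighborhood $J$ of $I^\star$, and a smooth function $I_c$ on $[0,\sqrt{\epsilon_0}]$ with $I_c(0)=0$, such that for $0<\epsilon\le\epsilon_0$:
\begin{enumerate}
\item for $I_{app}\in J$, one has $q_{a,\epsilon}=q_{r,\epsilon}$ exactly when $I_{app}=I^\star+I_c(\sqrt\epsilon)$;
\item on an open interval of currents containing $I^\star+I_c(\sqrt\epsilon)$, both points exist and
\[
\frac{\partial}{\partial I_{app}}(q_{a,\epsilon}-q_{r,\epsilon})>0 .
\]
\end{enumerate}
Moreover, $I_c(\sqrt\epsilon)=\epsilon\lambda(\epsilon)$, where $\lambda$ is smooth on $[0,\epsilon_0]$ and $\lambda(0)=g_0$.
\end{theorem}

\begin{remark}
Regular dependence of the slow manifolds on the parameters is implicit in \cite{FDS}, since otherwise the derivative in assertion 2 need not exist. Fenichel's theorem is usually stated with a finite, arbitrarily large number of derivatives. Each estimate below involves finitely many derivatives of $\phi_a$ and $\phi_r$, so the proof covers that convention too: $I_c$ is $C^k$ if the manifolds are $C^N$ with $N$ large enough in terms of $k$.
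\end{remark}

\section{Monotonicity in the current selects a unique connection}
\label{sec:shoot}

Put
\[
a(\mu,\epsilon):=\phi_a(-\ell,\mu,\epsilon),\qquad b(\mu,\epsilon):=\phi_r(\ell,\mu,\epsilon),\qquad
Q(s):=f_{xx}+2sf_{xy}+s^2f_{yy}.
\]
Choose $\ell$ small, so that in particular $\frac12<\gamma'<2$ on $[-\ell,\ell]$. Then choose $c,\mu_0,\epsilon_0>0$ small. For $|\mu|\le\mu_0$ and $0\le\epsilon\le\epsilon_0$ we have:
\begin{itemize}
\item[(P1)] $f+\mu>0$ on the top and bottom sides of $B$.
\item[(P2)] $|a|,|b|<2\ell$, $a_\mu\ge c$, $b_\mu\le-c$, and the slopes $\phi_a'(-\ell)$, $\phi_r'(\ell)$ lie in $(\frac12,2)$.
\item[(P3)] On $B$, $Q(\frac12)<0<Q(2)$, and $f_{xy}+sf_{yy}\ge c$ for $\frac12\le s\le2$.
\end{itemize}
By continuity, it is enough to check these at $\mu=\epsilon=0$. For (P1), $g_0f\ge3\ell^2-\mathcal O(\ell^3)$ on the two sides. For (P2), both manifolds equal $\gamma$, and differentiating $f(x,\phi,0)+\mu=0$ gives $\phi_\mu=-1/f_y$. For (P3), at the origin $Q(s)=2(s^2-1)/g_0$ and $f_{xy}+sf_{yy}=2s/g_0$.

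For $\epsilon>0$, the continuation of $S_a^\epsilon$ is the solution $Y(x,\mu,\epsilon)$ of \eqref{eq:main} with $Y(-\ell)=a$, followed while it remains in $B$.

\begin{lemma}\label{lem:shoot}
After decreasing $\epsilon_0$, for each $0<\epsilon\le\epsilon_0$ there is exactly one $\mu=\mu_c(\epsilon)\in(-\mu_0,\mu_0)$ with $Y(\ell)=b$. The function $\mu_c$ is smooth on $(0,\epsilon_0]$ and tends to $0$ with $\epsilon$. Also, $Y_\mu>0$ wherever $Y$ is defined.
\end{lemma}

\begin{proof}
By (P1), $Y$ leaves $B$ through the top or the right side. It does so transversally, so the exit point depends continuously on $\mu$.

Fix $0<\eta\le\mu_0$. For small $\epsilon$ we have $|f(x,\gamma,\epsilon)-\epsilon\gamma'|<\eta$ on $[-\ell,\ell]$ and, by (P2),
\[
a(-\eta,\epsilon)<\gamma(-\ell)<a(\eta,\epsilon),\qquad b(\eta,\epsilon)<\gamma(\ell)<b(-\eta,\epsilon).
\]
For $\mu=\eta$, the solution starts above $\gamma$ and cannot cross it, so it exits through the top or above $(\ell,b)$. For $\mu=-\eta$, it stays below $\gamma$ and exits below $(\ell,b)$. Hence $Y(\ell)=b$ for some $\mu\in(-\eta,\eta)$.

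Increasing $\mu$ increases both the initial value and the right-hand side of \eqref{eq:main}. It therefore raises $Y$, while it strictly lowers $b$. This proves uniqueness. Since $\eta$ was arbitrary, $\mu_c(\epsilon)\to0$.

Finally, $w=Y_\mu$ satisfies $\epsilon w'=f_yw+1$ and $w(-\ell)=a_\mu>0$. It stays positive, since $w'>0$ at any zero. Thus $\partial_\mu(Y(\ell)-b)>0$, and $\mu_c$ is smooth for $\epsilon>0$ by the implicit function theorem.
\end{proof}

\section{A maximum principle controls the singular limit}
\label{sec:max}

In this section $y(x,\epsilon):=Y(x,\mu_c(\epsilon),\epsilon)$ is the connecting solution, and $f$ and its partial derivatives are evaluated along it. \emph{Bounded} means bounded uniformly for $|x|\le\ell$ and $0<\epsilon\le\epsilon_0$. By uniqueness of solutions,
\begin{equation}\label{eq:ends}
y=\phi_a(x,\mu_c(\epsilon),\epsilon)\ \text{ near }x=-\ell,\qquad
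y=\phi_r(x,\mu_c(\epsilon),\epsilon)\ \text{ near }x=\ell .
\end{equation}

\subsection*{The slope stays between two constants}

\begin{lemma}\label{lem:slope}
We have $\frac12\le y'\le2$. Consequently $p(x):=f_y(x,y(x,\epsilon),\epsilon)$ satisfies $p'\ge c$.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:main} removes the current: $\epsilon y''=f_x+f_yy'$. For a constant $s$, the function $\psi_s(x):=f_x+sf_y$ therefore equals $\epsilon y''$ wherever $y'=s$. Its derivative along the solution is
\[
\psi_s'=Q(s)+(f_{xy}+sf_{yy})(y'-s).
\]
By (P2) and \eqref{eq:ends}, $\frac12<y'<2$ at $x=\pm\ell$. If $(x_1,x_2)$ were a component of $\{y'>2\}$, then $y'=2$ at both its ends and $y''(x_1)\ge0\ge y''(x_2)$. So $\psi_2(x_1)\ge\psi_2(x_2)$, whereas $\psi_2'>0$ on $(x_1,x_2)$ by (P3). Likewise, a component of $\{y'<\frac12\}$ would give $\psi_{1/2}(x_1)\le\psi_{1/2}(x_2)$ and $\psi_{1/2}'<0$. Both sets are thus empty, and $p'=f_{xy}+y'f_{yy}\ge c$ by (P3).
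\end{proof}

\subsection*{All derivatives stay bounded}

Suppose that a function $w$ on $[-\ell,\ell]$ satisfies, for some $j\ge0$,
\begin{equation}\label{eq:lin}
\epsilon w''=pw'+(j+1)p'w+R .
\end{equation}
At a positive interior maximum, $w'=0$ and $w''\le0$, so $cw\le|R|$ by Lemma \ref{lem:slope}. The same applies to $-w$. Hence
\begin{equation}\label{eq:mp}
\max|w|\le\max\big\{|w(-\ell)|,\ |w(\ell)|,\ c^{-1}\max|R|\big\}.
\end{equation}

\begin{lemma}\label{lem:bounds}
For all $j,k\ge0$, the derivatives $\mu_c^{(k)}$ and $\partial_x^j\partial_\epsilon^ky$ are bounded.
\end{lemma}

\begin{proof}
We use induction on $k$ and, for fixed $k$, on $j$.

\emph{The case $k=0$.} We know that $\mu_c$, $y$ and $y'$ are bounded. For $j\ge2$, differentiating \eqref{eq:main} $j+1$ times in $x$ gives \eqref{eq:lin} for $w=\partial_x^jy$, where $R$ is a polynomial in $y',\dots,\partial_x^{j-1}y$ and partial derivatives of $f$. Indeed, for $j=2$,
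\[
\epsilon y''''=py'''+3p'y''+f_{xxx}+3f_{xxy}y'+3f_{xyy}(y')^2+f_{yyy}(y')^3,
\]
and each further differentiation preserves this form, because $p''$ involves no derivative of $y$ beyond the second. The term $R$ is bounded by induction, and $w(\pm\ell)$ is bounded by \eqref{eq:ends}. So \eqref{eq:mp} bounds $w$.

\emph{The case $k\ge1$.} Put $u:=\partial_\epsilon^ky$ and $M:=\mu_c^{(k)}$. Differentiating \eqref{eq:main} and \eqref{eq:ends} $k$ times in $\epsilon$ gives
\begin{equation}\label{eq:u}
\epsilon u'=pu+M+h,\qquad u(-\ell)=a_\mu M+\alpha,\qquad u(\ell)=b_\mu M+\beta .
\end{equation}
Here $h$ is $-k\,\partial_\epsilon^{k-1}y'$ plus a polynomial in the $\partial_\epsilon^iy$ with $i<k$ and partial derivatives of $f$. The terms $\alpha,\beta$ are polynomials in the $\mu_c^{(i)}$ with $i<k$ and partial derivatives of $a,b$. By induction, $\alpha$, $\beta$, $h$, $p$ and every $x$-derivative of $h$ and $p$ are bounded.

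We claim that
\[
|M|\le K:=\max\big\{\max|h|,\ |\alpha|/c,\ |\beta|/c\big\}.
\]
If $M>K$, then $u(-\ell)>0>u(\ell)$ by (P2). But $\epsilon u'=M+h>0$ at every zero of $u$, so $u$ cannot pass from positive to negative values. The case $M<-K$ is symmetric. Thus $M$ is bounded, and by \eqref{eq:ends} so is $\partial_x^ju(\pm\ell)$ for every $j$.

Now let $j\ge0$ and differentiate the first equation of \eqref{eq:u} $j+1$ times in $x$. The constant $M$ disappears, and $w=\partial_x^ju$ satisfies \eqref{eq:lin} with
\[
R=\partial_x^{j+1}h+\sum_{i=2}^{j+1}\binom{j+1}{i}\,\partial_x^ip\;\partial_x^{j+1-i}u .
\]
This is bounded by induction on $j$, so \eqref{eq:mp} bounds $w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
By Lemma \ref{lem:bounds}, every derivative of $\mu_c$ and of $y$ is uniformly Lipschitz for $0<\epsilon\le\epsilon_0$. Both functions therefore extend smoothly to $\epsilon=0$, and $\mu_c(0)=0$ by Lemma \ref{lem:shoot}. Set
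\[
I_c(\sigma):=g_0\,\mu_c(\sigma^2),\qquad J:=(I^\star-g_0\mu_0,\ I^\star+g_0\mu_0).
\]
For small $\epsilon_0$, the connection point $(\ell,b(\mu_c(\epsilon),\epsilon))$ is interior to $\Delta$ and to the right side of $B$. Assertion 1 is then Lemma \ref{lem:shoot}. By continuous dependence, both intersections persist for $\mu$ in an open interval around $\mu_c(\epsilon)$. There $Y_\mu(\ell)>0>b_\mu$, and $\partial V/\partial y>0$, which gives assertion 2.

At $\epsilon=0$ we have $f(x,y,0)=0$ and $y'\ge\frac12$, so $y(0,0)=0$ and $y'(0,0)=1$. Differentiate \eqref{eq:main} in $\epsilon$ at $x=\epsilon=0$, where $f_y=0$ and $f_\epsilon=-v/g_0=0$. This gives $\mu_c'(0)=1$. The last statement follows with $\lambda(\epsilon):=g_0\int_0^1\mu_c'(\theta\epsilon)\,d\theta$.
\end{proof}

\section{Smooth slow manifolds come from the same induction}
\label{sec:slow}

The theorem takes the slow manifolds as given. For completeness, we show that they can be chosen of class $C^\infty$.

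\begin{lemma}\label{lem:slow}
Under \eqref{eq:g0}, smooth slow manifolds exist for every small $\ell>0$.
\end{lemma}

\begin{proof}
Take $D:=\{|x+\ell|\le\delta,\ |y-\gamma(-\ell)|\le2\delta\}$ with $\delta$ small. For small $\mu$ and $\epsilon$, we have $f_y\le-c_1<0$ on $D$, and $f+\mu$ is negative on the top side and positive on the bottom side. Let $\chi$ be a smooth map of $[-\ell-\delta,-\ell+\delta]$ into itself that is constant near the left end and is the identity near $-\ell$. Solve
\[
\epsilon\phi'=f(\chi(x),\phi,\epsilon)+\mu
\]
from the left end, starting at the zero of the right-hand side. This zero is smooth in $(\mu,\epsilon)$. The solution stays there while $\chi$ is constant, and it cannot leave $D$ through the top or the bottom.

Each derivative $w=\partial_x^j\partial_\mu^i\partial_\epsilon^k\phi$ of positive order is thus bounded at the left end. It satisfies $\epsilon w'=f_yw+R$, where $R$ is bounded by induction on $k$ and, for fixed $k$, on $i+j$. Since $|w|$ decreases wherever $|w|>|R|/c_1$, it is bounded. Hence $\phi$ extends smoothly to $\epsilon=0$, and near $x=-\ell$ it serves as $\phi_a$. Reversing $x$ gives $\phi_r$.
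\end{proof}

\begin{remark}[Entry from the fold]
In the phase portraits of \cite{FDS}, $S_a^\epsilon$ reaches $S_a^+$ after a jump from the upper fold. Theorem \ref{thm} applies to this choice as well. Consider orbits whose initial point is smooth in $(\mu,\epsilon)$ up to $\epsilon=0$. Suppose that, uniformly in $\mu$, they first meet $D$ in the interior of its left side after a time $\mathcal O(1/\epsilon)$, having stayed bounded and spent a time $o(1/\epsilon)$ in the strip $|V|<1$. We check that near $x=-\ell$ they form a smooth slow manifold.

In the norm $|\delta V|+\epsilon^{-1/2}|\delta n|$, the linearized flow of \eqref{eq:model} expands at rate at most $\max\{1-V^2,0\}+\mathcal O(\sqrt\epsilon)$. By variation of constants and induction, each derivative of the orbit in $(t,\mu,\epsilon)$ is at most $e^{o(1/\epsilon)}$. Since $1/\dot x=\mathcal O(1/\epsilon)$ in $D$, the same holds for the derivatives of its graph $\tilde\phi(x,\mu,\epsilon)$. With $\phi_a$ from Lemma \ref{lem:slow} and a fixed $x_1$ slightly less than $-\ell$, the difference $d=\tilde\phi-\phi_a$ satisfies
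\[
d(x)=d(x_1)\exp\Big(\frac1\epsilon\int_{x_1}^x\kappa\Big),\qquad
\kappa:=\int_0^1f_y(x,\phi_a+\theta d,\epsilon)\,d\theta\le-c_1 .
\]
Each derivative of $d$ is therefore at most $e^{-c_1(x-x_1)/\epsilon+o(1/\epsilon)}$, which proves the claim.

The hypotheses hold for the jump from the fold when $g\ne0$ on the two closed slow arcs followed. In that case the orbit converges to the singular orbit formed by these arcs and the horizontal jump \cite{KSfold}. Near the arcs, $|\dot n|$ is at least a constant times $\epsilon$. Along the rest of the jump, $|\dot V|$ is bounded below. The arcs meet $|V|\le1$ only at the fold, which gives the two time bounds.
\end{remark}

\section{Discussion}
\label{sec:disc}

\subsection*{The loss of hyperbolicity needs no separate analysis}

The estimate in Lemma \ref{lem:slow} divides by $f_y$, so it fails where $f_y$ changes sign. The blow-up proof responds by resolving a region of size $\sqrt\epsilon$ and matching it to the two outer regions. The contraction method of \cite{F07} inverts the first order operator by weighted integrals. After one differentiation, the coefficient to divide by is $p'$ instead of $p$, and $p'$ is positive precisely because stability is lost at a nonzero rate. The single inequality \eqref{eq:mp} then covers the whole passage and derivatives of every order. The scale $\sqrt\epsilon$ never enters the proof of the theorem, which is why smoothness comes out in $\epsilon$ itself. Regularity of this kind is familiar from the theory of turning points \cite{DD,DM08,DM15}, and we claim novelty only for the proof.

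\subsection*{The argument rests on an additive parameter}

Apart from the value of $\lambda(0)$, Sections \ref{sec:shoot} and \ref{sec:max} use only the form \eqref{eq:main} and the quadratic part of $f$. The special form of the activation function plays no role. Like the theorem it proves, the argument is local. The further step in \cite{FDS}, which identifies the slow manifolds with the separatrices of a saddle to obtain a homoclinic loop, is not part of that theorem and is not treated here.

\end{document}
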